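# An Exact Formula for Multi-View Learning from Single-View Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view methods use agreement on unlabeled examples as a substitute for labels. We determine exactly what this agreement is worth when the views are conditionally independent given the labels. To each view we attach a supervised learning curve, which records how much uncertainty about the labels remains after training on noisy labels. We prove that the uncertainty left by two views together is the largest critical value of a simple functional of their two curves. The views are treated as black boxes. No linear, Gaussian, sparse or convex structure is assumed, only that the log-loss of each view concentrates. The formula gives the limiting Bayes risk on unseen examples and extends to any fixed number of views. It applies to Gaussian process classifiers with arbitrary kernels whose largest eigenvalues tend to zero. It also shows how learning jointly from two views can outperform alternating between them.

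## 1. Introduction

Suppose that each of $N$ examples is described in two views, and that only some of the examples are labeled. Good predictors in the two views must agree on all $N$ examples, so even the unlabeled ones constrain the learner. Co-training (Blum & Mitchell, 1998) exploits this by training each view on the predictions of the other. Co-regularization and Bayesian co-training (Yu et al., 2008) fit both predictors at once.

Sindhwani and Rosenberg (2008) showed that co-regularization is ordinary supervised learning in a single data-dependent Reproducing Kernel Hilbert Space (RKHS). From this they recovered the reduction in Rademacher complexity found in (Rosenberg & Bartlett, 2007). Their reduction concerns one algorithm and leads to upper bounds on its error. We ask whether the learning *problem* reduces to supervised learning. If we know how well each view learns alone, do we know how well the best learner does with both?

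We show that we do, in the conditionally independent setting of Blum and Mitchell. Let $\Phi_j(b)$ be the entropy per example of the labels, given view $j$ and a copy of the labels corrupted by a noise channel $b$. The entropy per example given both views converges to

$$U^\star=\max_{(a,b)\ \mathrm{critical}}\ \Phi_1(b)+\Phi_2(a)-h(a*b). \tag{1}$$

Here $h(a*b)$ is the entropy of one label observed through both channels. A pair is critical when view 1, trained on labels of quality $b$, makes predictions of quality $a$, and view 2 turns quality $a$ back into $b$.

Exact results of this kind have been obtained for particular models. These include generalized linear models (Barbier et al., 2019), semi-supervised Gaussian mixtures (Lelarge & Miolane, 2019), and sparse factor graphs under a convexity hypothesis (Coja-Oghlan et al., 2018). For the two-community sparse block model, Dominguez and Mourrat (2024) showed without convexity that the limit, if it exists, is some critical value. The functional in Eqn. 1 has the Bethe form familiar from that literature. Describing a component by its response to noisy side information goes back to EXIT charts in coding (ten Brink, 2001). Closest in spirit is (Reeves, 2017), which postulates a composition rule for general components joined by orthogonally invariant matrices and proves it in the Gaussian case. These proofs use the internal structure of the model, which is not available for a general hypothesis space.

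Our main contribution is Theorem 2.3, which proves Eqn. 1 without such structure. Section 3 derives the Bayes risk and compares it with co-training. Section 4 treats kernel views, and reduces Eqn. 1 to a one-dimensional maximization when a linear ambient view is combined with any other view.

## 2. A Formula for Two Views

Let $\mathcal Y$ be a finite set of classes with positive probabilities $p$. The labels $Y=(Y_1,\dots,Y_N)$ are exchangeable with marginal $p$, and their empirical distribution tends to $p$ in probability. Independent labels are the main example.

A *view* is a random element $A$ of a standard Borel space, such that the law of $(Y,A)$ is invariant under permuting the examples. It could be a list of feature vectors generated from the labels and an unknown random parameter, or a graph on the examples. It may include the labels of a random subset of examples. Its law is known to the learner and may depend arbitrarily on $N$.

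For a discrete variable $W$ and an observation $D$, write

$$\ell(W\mid D)=-\tfrac1N\log P(W\mid D).$$

This random log-loss has mean $H(W\mid D)/N$.

### 2.1. Single-View Learning Curves

A *channel* is a noisy observation of one label $y\sim p$. We identify it with the law of the posterior it produces, so channels form a convex, weakly compact set. We use the following notation.

- $o$ reveals nothing and $e$ reveals the label.
- $a*b$ observes the label independently through $a$ and $b$.
- $h(a)$ is the conditional entropy of the label given the output of $a$.
- $a\preceq b$ means that $a$ can be simulated from the output of $b$.
- $b^{+t}=(1-t)b+te$ and $b^{-t}=(1-t)b+to$.

A channel is *finite* if it has finitely many outputs, and *open* if it has the form $b^{-t}$ with $t>0$. Passing each label independently through $b$ gives the *hints* $Z^b$.

**Condition 1.** The views $A^1,A^2$ are conditionally independent given $Y$.

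**Condition 2.** For each view $A$ and finite channel $b$, the log-loss $\ell(Y\mid A,Z^b)$ converges in probability to a constant $\Phi(b)$.

We call $\Phi$ the *learning curve* of the view. Its gradient is again a channel.

**Lemma 2.1.** *$\Phi$ extends continuously to all channels. For every open $b$ there is a unique channel $T(b)$ such that, for all channels $c$,*

$$\lim_{s\downarrow0}\frac{\Phi(b)-\Phi(b+s(c-o))}{s}=h(T(b))-h(T(b)*c).$$

The proof shows that $T(b)$ is the quality of the Bayes prediction for an example whose hint is withheld, when a vanishing fraction of extra labels is supplied. The map $T$ is monotone, so $T^-(b)=\lim_{t\downarrow0}T(b^{-t})$ exists for every $b$.

### 2.2. Combining the Curves

**Definition 2.2 (Critical pair).** *Let $\partial\Phi(b)$ be the set of limits of $T(b_n)$ along open channels $b_n\to b$. A pair $(a,b)$ is critical if $a\in\partial\Phi_1(b)$ and $b\in\partial\Phi_2(a)$.*

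These are the stationarity conditions for

$$U(a,b)=\Phi_1(b)+\Phi_2(a)-h(a*b).$$

**Theorem 2.3.** *Under Conditions 1 and 2, the set of critical pairs is nonempty and compact, and*

$$\ell(Y\mid A^1,A^2)\ \longrightarrow\ U^\star=\max_{(a,b)\ \mathrm{critical}}U(a,b)$$

*in probability and in mean.*

Lemma 2.1 and Theorem 2.3 are proved in Appendix A. For the upper bound, we gradually erase the correspondence between the views and replace it by hints. For the lower bound, we start co-training from artificial hints at any critical pair and show that it forgets the noise in those hints. The resulting self-consistent messages certify the entropy.

Concentration cannot be dropped from Condition 2. Take independent fair binary labels. Let view 1 reveal every label if the majority is positive, and nothing otherwise. Let view 2 do the same, either for a positive or for a negative majority. The two choices have the same mean curves, but their joint entropies per example are $\frac12\log2$ and $0$.

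## 3. Complexity and Generalization

### 3.1. The Complexity Reduction

Given view 1 alone, the typical labelings number about $\exp(N\Phi_1(o))$. Agreement with view 2 lowers the exponent by exactly

$$\Delta=\Phi_1(o)-U^\star .$$

This is the Bayesian counterpart of the complexity reduction in (Sindhwani & Rosenberg, 2008).

Now add hints through a finite channel $c$ to view 1. Its curve becomes $\Phi_1(\,\cdot*c)$. Theorem 2.3 then says that the joint view $(A^1,A^2)$ satisfies Condition 2, with a curve $\Phi_{12}(c)$ given by Eqn. 1 for $\Phi_1(\,\cdot*c)$ and $\Phi_2$. The theorem can therefore be iterated over any fixed number of conditionally independent views.

### 3.2. Bayes Risk

Let $T_{12}$ be the gradient of $\Phi_{12}$. Regard example 1 as an unseen test example, and label each of the others independently with probability $\lambda$.

**Corollary 3.1.** *For all but countably many $\lambda\in(0,1)$, the law of the Bayes posterior of the test label converges to $T_{12}(o^{+\lambda})$. Thus $\Phi_1$ and $\Phi_2$ determine the limiting Bayes risk for every bounded loss. The limiting Bayes log-loss is $-\frac{d}{d\lambda}\Phi_{12}(o^{+\lambda})$.*

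*Proof.* By Eqn. 4 in the appendix, $\lambda\mapsto\Phi_{12}(o^{+\lambda})$ is convex. Any limit $\tau$ of the posterior law satisfies $\tau\preceq T_{12}(o^{+\lambda})$, and $-h(\tau)$ lies between the one-sided derivatives. Where these agree, the two channels are ordered and have equal entropy. They coincide by Lemma A.1. □

### 3.3. Comparison with Co-Training

Consider cross-validated co-training. In its turn, a view splits the examples at random into $2^k$ folds. For each example it sends a symbol from a finite alphabet, computed from its own data and the symbols it has received for the other folds. The rule may be arbitrary, provided it treats the examples symmetrically.

**Proposition 3.2.** *Let $b_0=o$, $a_r=T_1^-(b_{r-1})$ and $b_r=T_2^-(a_r)$. After any fixed number $r$ of rounds, the limiting empirical channel from a label to all symbols sent about it is $\preceq a_r*b_r$.*

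*Proof.* Apply parts (b) and (c) of Lemma A.6 inductively. □

Alternation is therefore confined below every fixed point of this recursion, while the joint optimum is governed by the critical pair of largest value.

The gap can be total. Let each view be a random parity on $RN$ uniform bits, with $R<1/2$. The random coding argument gives $\Phi_j(b)=(h(b)-(1-R)\log2)_+$. For a labeled fraction $0<\lambda<R$, the recursion never gets beyond the given labels. Yet $U^\star=0$, and the Bayes error vanishes.

## 4. Kernel and Graph Views

### 4.1. Arbitrary Kernels

Let $k$ be a kernel with finite trace under an input distribution $\mu$. Both may depend on $N$. Draw $f$ from the centered Gaussian process with covariance $k$, draw $x_i$ independently from $\mu$, and draw binary labels with

$$P(Y_i=1\mid f,x_i)=\chi(f(x_i)).$$

The fixed link $\chi$ is Lipschitz, takes values in $[\epsilon_0,1-\epsilon_0]$ for some $\epsilon_0>0$, and satisfies $\chi(-s)=1-\chi(s)$. Let $\lambda_{\max}$ be the largest eigenvalue of $k$ on $L^2(\mu)$.

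**Proposition 4.1.** *For $A=(x_1,\dots,x_N)$ and finite $b$, the variance of $\ell(Y\mid A,Z^b)$ is $O(1/N+\lambda_{\max})$. If $\lambda_{\max}\to0$, every subsequence has a further subsequence on which Condition 2 holds.*

*Proof.* We have $N\ell=\log P(Z\mid A)-\log P(Y\mid A)-\sum_i\log b(Z_i\mid Y_i)$. Dividing $b(z\mid y)$ by $\max_{y'}b(z\mid y')$ leaves this unchanged. Each example then contributes a factor in $[\epsilon_0,1]$ to the two integrals over $f$, and a bounded term to the sum. Changing one example thus changes $\ell$ by $O(1/N)$, so the variance given $f$ is $O(1/N)$.

Samples from $f$ and $f'$ can be coupled to differ in an expected fraction $O(\|f-f'\|_{L^2(\mu)})$ of examples. Hence $E[\ell\mid f]$ is Lipschitz, and the Gaussian Poincaré inequality bounds its variance by $O(\lambda_{\max})$. The same argument applies to the class frequencies. Finally, the means are equicontinuous in $b$ (Section A.1), so a subsequence converges. □

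To make two such samples conditionally independent views, pair their examples at random within classes. Pair the $o(N)$ leftover examples at random and keep the labels of the first sample. By rule (R1) below, changing $o(N)$ labels does not affect Condition 2. Theorem 2.3 thus applies to any two kernels with $\lambda_{\max}\to0$, whatever their input distributions.

### 4.2. Ambient and Intrinsic Views

Manifold co-regularization combines an ambient RKHS with a graph on the examples. As one model of a graph view, take independent labels and join $i$ to $j$ with probability $Q(Y_i,Y_j)/N$, where $Q$ is symmetric and positive. Resampling an example or a pair changes $N\ell$ by at most a constant times one plus the number of edges involved. The Efron–Stein inequality gives variance $O(1/N)$, so Condition 2 again holds along subsequences.

When the ambient kernel is linear, it can be eliminated from the formula altogether. Let $\mu=\mathcal N(0,I_d)$ and $k(x,x')=\langle x,x'\rangle/d$, with $N/d\to\nu\in(0,\infty)$ and $\chi$ strictly increasing. For independent standard normal $V,V'$, draw $y$ with $P(y=1)=\chi(\sqrt qV+\sqrt{1-q}\,V')$. Let $g_q$ be the channel from $y$ to $V$, and put

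$$J(q)=h(g_q)-\frac{q+\log(1-q)}{2\nu}-J_0,$$

where $J_0$ is chosen so that $\min_{0\le q<1}J(q)=0$.

**Corollary 4.2.** *Combine this view with any second view satisfying Conditions 1 and 2, and label each example with probability $\lambda<1$. The entropy per example converges to*

$$\max_{0\le q<1}\ \Phi_2(g_q^{+\lambda})-J(q). \tag{2}$$

*Proof.* We use Theorem 1 of (Barbier et al., 2019) with a standard Gaussian prior and finite-valued outputs $Z$. In our notation it states that

$$\tfrac1NH(Z\mid A)\to\min_q\Big[H(z\mid V)-\frac{q+\log(1-q)}{2\nu}\Big].$$

Apply this to the labels and to the hints. With the given labels included in view 1, we obtain

$$\Phi_1(b)=\max_q\ h(g_q^{+\lambda}*b)-J(q). \tag{3}$$

Call the maximizers *active* at $b$. Since $g_q$ increases with $q$, differentiating the maximum gives $T_1(b)=g_q^{+\lambda}$ for the largest active $q$. Every critical pair therefore has $a=g_q^{+\lambda}$ with $q$ active, and its value is $\Phi_2(a)-J(q)$.

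Conversely, let $q_*$ be the largest maximizer in Eqn. 2. Put $a=g_{q_*}^{+\lambda}$ and $b=T_2^-(a)\in\partial\Phi_2(a)$. By Eqn. 4, $\Phi_2(a')-\Phi_2(a)\ge h(a'*b)-h(a*b)$ for all $a'$ comparable with $a$. So $q_*$ is the largest active value at $b$.

If $b=e$, then $\Phi_2(a)=J(q_*)=0$, and the lower bound is trivial. Otherwise $h(g_q^{+\lambda}*b)$ is strictly decreasing in $q$. Values $q_n$ active at $(b^{+1/n})^{-1/n^2}$ satisfy $h(g_{q_n}^{+\lambda}*b)\le h(a*b)+O(1/n)$, and their limit points are active at $b$. Hence $q_n\to q_*$, and $(a,b)$ is critical. □

## 5. Conclusion

For conditionally independent views, the value of agreement is determined by the supervised learning curves of the separate views. The result is asymptotic and Bayesian, and it does not supply an efficient algorithm that attains the optimum. Evaluating the curve of a particular kernel remains a single-view problem. Convergence rates and dependent views are left open.

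## A. Proof of Theorem 2.3

We borrow several ideas. These are the calculus of log-losses (Han, 2003), regularization by revealing a few labels (Montanari, 2008), and potentials on ordered channels (Kumar et al., 2014). Section A.3 is an adaptive interpolation (Barbier & Macris, 2019) along a characteristic in the sense of (Dominguez & Mourrat, 2024). Section A.4 builds a fixed point by iteration, in the spirit of (Bolthausen, 2014), and ends with a form of the secret-key bound of (Csiszár & Narayan, 2004).

Put $\Lambda=\log|\mathcal Y|$. Let $\mathcal C_0$ be a countable dense set of finite channels containing $o$ and $e$. Limits in $N$ are taken along a fixed nonprincipal ultrafilter. The final conclusions do not depend on it, so they hold as ordinary limits.

### A.1. Channels and Gradients

By (Blackwell, 1953), $a\preceq b$ if and only if $\int\psi\,da\ge\int\psi\,db$ for all continuous concave $\psi$ on the simplex. The order is therefore closed and preserved by mixtures. Also, $h(a*b)$ is the integral of a continuous function against $a\otimes b$. Define

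$$\langle a'-a,b'-b\rangle=h(a'*b')-h(a'*b)-h(a*b')+h(a*b),$$

$$\operatorname{dist}(a,a')=\sup_c|h(a*c)-h(a'*c)|.$$

For a collection $\mathcal G$ of observations of $y$, let $m(\mathcal G)$ be the posterior and $[\mathcal G]$ the channel.

**Lemma A.1.**

*(a) If $a\preceq a'$ and $b\preceq b'$, then $0\le\langle a'-a,b'-b\rangle\le h(a)-h(a')=\operatorname{dist}(a,a')$.*

*(b) $\operatorname{dist}$ metrizes weak convergence.*

*(c) If $\mathcal G\subset\mathcal G'$, then $E\|m(\mathcal G)-m(\mathcal G')\|_1^2\le2\big(h([\mathcal G])-h([\mathcal G'])\big)$.*

*(d) If $b_n\to b$ and $t>0$, then $b_n\preceq b^{+t}$ for all large $n$.*

*Proof.* (a) Let $Z,Z'$ be outputs of $a,a'$, with $Z$ simulated from $Z'$. Let $W$ be a conditionally independent output of $b$. Then

$$h(a*b)-h(a'*b)=I(y;Z'\mid Z,W)=I(y;Z'\mid Z)-I(W;Z'\mid Z).$$

This is nonnegative, and it is nonincreasing in $b$ by data processing.

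(b) By continuity and compactness it suffices to separate points. For $v\in[0,1]^{\mathcal Y}$, let $c$ output a sign with mean $sv_y$. The Taylor coefficients of $h(a)-h(a*c)$ in $s$ determine the even moments of the nonnegative variable $v\cdot m$ under $a$. These determine its law, and these laws determine $a$.

(c) This is Pinsker's inequality.

(d) It suffices to test concave $\psi\ge0$ vanishing at the vertices. Couple the posteriors so that $m_n\to m$ almost surely. We need $E\psi(m_n)\ge(1-t)E\psi(m)$.

If $m'\ge\theta m$ coordinatewise, concavity gives $\psi(m')\ge\theta\psi(m)$. Apply this with $m'$ in a compact set of positive mass inside each open face charged by $b$. We get $\psi(m)\le C_bE\psi(m)$ almost surely, with $C_b$ independent of $\psi$. The event $m_n\ge(1-t/2)m$ has probability $1-o(1)$. Hence

$$E\psi(m_n)\ge(1-t/2)(1-o(1)C_b)E\psi(m),$$

uniformly in $\psi$. □

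**Proof of Lemma 2.1.** Let $\Phi_N(b)=H(Y\mid A,Z^b)/N$. Let $\tau_N(b)$ be the channel from $Y_1$ to $(A,Z^b_2,\dots,Z^b_N)$. It is monotone in $b$.

The entropy is affine in the channel of each example. In the decomposition $H(Y\mid A,Z)=H(Y_i\mid A,Z)+H(Y\mid A,Z_{-i},Y_i)$, only the first term depends on the channel of example $i$. Along $b_s=(1-s)b+sb'$ we therefore have

$$\tfrac{d}{ds}\Phi_N(b_s)=h(\tau_N(b_s)*b')-h(\tau_N(b_s)*b).$$

So $\Phi_N$ is 1-Lipschitz for $\operatorname{dist}$, and it converges everywhere. Put $\tau=\lim\tau_N$. For $b\preceq b'$, Lemma A.1(a) gives

$$h(\tau(b')*b)-h(\tau(b')*b')\le\Phi(b)-\Phi(b')\le h(\tau(b)*b)-h(\tau(b)*b'). \tag{4}$$

For open $b$, define $T(b)$ as the monotone limit of $\tau(b+s(e-o))$ as $s\downarrow0$. Taking limits shows that Eqn. 4 holds with $T$ in place of $\tau$ for open channels, and with $T^-$ for all channels. For $b'=b+s(c-o)$ and small $s$, we have $T(b)\preceq T(b')\preceq\tau(b+2s(e-o))$. Eqn. 4 now gives the derivative. Uniqueness follows from Lemma A.1(b). □

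### A.2. Log-Losses and Predictions

Write $\xi\lesssim\xi'$ if $(\xi-\xi')_+\to0$ in probability, and $\approx$ if this holds in both directions. An *array* assigns to each example a symbol from a fixed finite alphabet. Its *type* is its empirical distribution, and $\hat H$ denotes entropy under the type. We say that $V$ is *computed from* $D$ if $\ell(V\mid D)\approx0$.

The chain rule holds exactly for $\ell$. We use four further rules.

**(R1)** For any probability kernel $Q$, $\ell(W\mid D)\lesssim-\frac1N\log Q(W\mid D)$. In particular, conditioning reduces $\ell$ in the sense of $\lesssim$. Variables computed from $D$ can be added or removed freely, and these include variables confined with high probability to $e^{o(N)}$ values.

**(R2)** For arrays, $\ell(W\mid V)\lesssim\hat H(W\mid V)$, with $\approx$ if $(W,V)$ is exchangeable.

**(R3)** If $A,B$ are independent given $C$, then $\ell(M\mid C)\lesssim\ell(M\mid C,A)+\ell(M\mid C,B)$.

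**(R4)** If $A,B$ are independent given $Y$, then

$$\ell(Y\mid A,B)\gtrsim[\ell(Y\mid A)-\ell(M\mid A)]+[\ell(Y\mid B)-\ell(M\mid B)]-[\ell(Y)-\ell(M)].$$

Rule (R1) is Markov's inequality for $Q/P$, and (R2) follows by counting arrays of a given type. For (R4), let $\Xi$ be the density of $(A,B)$ relative to the product of its marginals. Then $P(Y\mid A,B)=P(Y\mid A)P(Y\mid B)/(\Xi P(Y))$. Summing over the values of $M$ gives

$$E\,\frac{P(M\mid A)P(M\mid B)}{\Xi\,P(M)}\le1,$$

and Markov's inequality applies. Rule (R3) is the same bound given $C$, with $\Xi=1$.

We only ever use countably many arrays and log-losses, and we pass to their joint limit in law. The types converge to a random probability measure, the *limit type*. Under it, $y\sim p$ and each array $V$ is a random variable with a channel $[V]$. Relations $\lesssim$ become almost sure inequalities, all valid simultaneously. Log-losses of arrays have exponential tails, so their means converge too.

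Call an array $Z$ *generic* for a view $A$ if $\ell(Z\mid Y,A)\approx\hat H(Z\mid Y)$. This property survives appending fresh hints. By the chain rule and (R2), it also passes to coordinatewise functions of $(Y,Z)$. Generic arrays behave like hints.

**Lemma A.2.** *If $Z$ is generic for $A$, then $\ell(Y\mid A,Z)=\Phi([Z])$ in the limit.*

*Proof.* Fix a small $\theta>0$. Choose finitely many transition matrices with entries at least $\theta$, such that every transition matrix $b'$ is matched by one with $b\ge(1-C\theta)b'$ entrywise. Here $C$ depends only on the alphabet.

For such a $b$, let $P_b$ be the model with true hints and put $\ell_b(z)=-\frac1N\log P_b(Y\mid A,z)$. One coordinate of $z$ changes $\ell_b$ by at most $2\log(1/\theta)/N$. By McDiarmid's inequality, given $(Y,A)$, a deviation of $\theta^{1/4}$ from the conditional mean has $P_b$-probability at most

$$2\exp\big(-N\theta^{1/2}/(2\log^2\theta)\big).$$

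By Condition 2, that conditional mean tends to $\Phi(b)$ in probability.

For the $b$ matched to the type of $(Y,Z)$, genericity gives $P(Z\mid Y,A)\le e^{3C\theta N}P_b(Z\mid Y)$ with high probability. For small $\theta$ the deviation bound dominates this factor. So $|\ell_b(Z)-\Phi(b)|\lesssim\theta^{1/4}$.

Rule (R1) gives $\ell(Y\mid A,Z)\lesssim\ell_b(Z)$. In the other direction,

$$\ell(Y\mid A,Z)=\ell(Y\mid A)+\ell(Z\mid Y,A)-\ell(Z\mid A)\gtrsim\ell_b(Z)-3C\theta,$$

where (R1) is applied to the last term with the kernel $P_b(Z\mid A)$. Let $\theta\to0$. □

Next let $D$ be any observation. Let $I$ be a set of examples determined by $D$, with $|I|/N\to\zeta>0$ and label type tending to $p$. Form $I_\gamma$ by keeping each member independently with probability $\gamma/\zeta$. Let $Z$ consist of $I_\gamma$ and hints on it through $c\in\mathcal C_0$. Define

$$G(\gamma)=\lim\tfrac1NH(Y_{I_\gamma}\mid D,I_\gamma).$$

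**Lemma A.3.** *$G$ is concave. There is a sequence of arrays on $I$ computed from $D$, called the predictions, whose joint channel $\alpha$ has the following properties in the limit.*

*(a) $Eh(\alpha)=G'(0+)$. Appending any array computed from $D$ leaves $\alpha$ unchanged almost surely.*

*(b) If $I_\gamma$ and the hint noise are drawn independently of the predictions, then*

$$\ell(Y\mid D)-\ell(Y\mid D,Z)\le\gamma\big(h(\alpha)-h(\alpha*c)\big),\qquad \ell(Y_{I_\gamma}\mid D,Z)\le\gamma h(\alpha*c).$$

*(c) Suppose $\ell(Y\mid D)-\ell(Y\mid D,Z)=\Phi(b)-\Phi(b+\gamma(c-o))$ for all $c\in\mathcal C_0$ and all small rational $\gamma$, where $b$ is open and possibly random. Then $\alpha=T(b)$.*

*Proof.* At finite $N$,

$$G_N'(\gamma)=\frac1{\zeta N}E\sum_{i\in I}-\log P(Y_i\mid D,I_\gamma\setminus i,Y_{I_\gamma\setminus i}).$$

This is nonincreasing, so $G_N$ is concave. Choose $\gamma_N\to0$ so slowly that $\lim G_N(\gamma_N)/\gamma_N\le G'(0+)$. Reveal the labels on a private copy of $I_{\gamma_N}$, which costs $o(N)$ bits.

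The $r$th prediction is the resulting posterior of $Y_i$, with coordinates rounded up to multiples of $2^{-r}$. After normalization, its log-loss exceeds that of the posterior by at most $|\mathcal Y|2^{-r}$. Empirical conditional entropy is at most empirical log-loss. Hence $Eh(\alpha)\le G'(0+)$.

For (b), the first difference equals $\ell(Z\mid D,I_\gamma)-\ell(Z\mid Y,I_\gamma)$. Any finitely many predictions have the same limit type on $I_\gamma$ as on $I$. Both bounds now follow from (R2) and the law of large numbers.

The same argument applies to the channel $\alpha'\succeq\alpha$ obtained by appending an array computed from $D$. With $c=o$ it gives $G(\gamma)\le\gamma Eh(\alpha')$. So $Eh(\alpha')\ge G'(0+)\ge Eh(\alpha)$, which proves (a).

For (c), letting $\gamma\to0$ in (b) gives

$$h(T(b))-h(T(b)*c)\le h(\alpha)-h(\alpha*c),\qquad h(T(b)*c)\le h(\alpha*c).$$

By (a) and dominated convergence, the sum of these inequalities is an equality in expectation. Both are therefore equalities almost surely. □

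### A.3. The Upper Bound

**Hiding the correspondence.** Keep $Y^1=Y$ and $A^1$. Let $Y^2$ be a uniformly random rearrangement of $Y$, draw $A^2$ from $Y^2$, and put $X=(Y^1,Y^2)$. In each view, give every example an independent uniform mark in $[0,1]$ and a hint through every channel in $\mathcal C_0$.

A *configuration* $\sigma$ specifies finitely many rational intervals, disjoint within each view. For the examples with marks in an interval, it discloses their marks and one of the following:

- their hints through some $c\in\mathcal C_0$, in one view, where $c=e$ discloses the labels and all hints;
- a uniformly random maximum label-preserving matching between the two views.

The remaining marks are *free*, and we always leave a free set of positive measure in each view. Let $D_\sigma$ consist of $A^1,A^2$ and everything disclosed. Let $F(\sigma)$ be the limit of $\ell(X\mid D_\sigma)$. Lemma A.3, applied to the free examples of each view, gives channels $\alpha_\sigma,\beta_\sigma$. Put $u_\sigma=h(\alpha_\sigma)+h(\beta_\sigma)$.

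An *operation* $z$ on an interval free in both views is either the matching or a pair of channels. Write $\mathsf E=(e,e)$, and define the residual entropies

$$r_\sigma(c,c')=h(\alpha_\sigma*c)+h(\beta_\sigma*c'),\qquad r_\sigma(\text{matching})=h(\alpha_\sigma*\beta_\sigma).$$

**Lemma A.4.** *Almost surely the following hold for all configurations.*

*(a) If $D_{\sigma'}$ determines $D_\sigma$, then $\alpha_\sigma\preceq\alpha_{\sigma'}$ and $\beta_\sigma\preceq\beta_{\sigma'}$.*

*(b) For an operation $z$ on an interval of length $\gamma$,*

$$F(\sigma)-F(\sigma+z)\le\gamma(u_\sigma-r_\sigma(z)),\qquad F(\sigma+z)-F(\sigma+\mathsf E)\le\gamma r_\sigma(z).$$

*(c) $F(\sigma)-F(\sigma+\mathsf E)=\int_0^\gamma u_{\sigma(s)}\,ds$, where $\sigma(s)$ reveals the initial part of length $s$.*

The integrand in (c) is monotone on the rationals, which defines the integral.

*Proof.* (a) The free examples of $\sigma'$ are a random sample of those of $\sigma$. The predictions for $\sigma$ keep their type on this sample and are computed from $D_{\sigma'}$. Apply Lemma A.3(a).

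(b) For hints, the argument of Lemma A.3(b) applies to both views at once. For the matching $\Pi$, the unmatched examples can be listed with $o(N)$ bits. Let $n=\gamma N+o(N)$ be the size of $\Pi$. Given $X$, it is uniform on $n!\,e^{-nH(p)+o(N)}$ possibilities.

Let $V,V'$ be finitely many predictions in the two views. On matched pairs they are asymptotically independent given the label. The number of bijections with this joint type is $n!\,e^{-nI(V;V')+o(N)}$. By (R1), and conditioning on the marks in the interval,

$$F(\sigma)-F(\sigma+z)=\lim\big[\ell(\Pi\mid D_\sigma)-\ell(\Pi\mid X,D_\sigma)\big]\le\gamma\big(H(p)-I(V;V')\big).$$

The right side tends to $\gamma(u_\sigma-r_\sigma(z))$ as more predictions are used. The second bound is (R2) for the labels of matched pairs given $(V,V')$.

(c) Subdividing the interval and using (b) gives $\le$ almost surely. For the reverse inequality in expectation, consider one piece. The entropy of its labels is at least the sum, over the two views, of the entropy of that view's labels given the other's. By concavity of $G$ and Lemma A.3(a), this is at least the length of the piece times the mean of $u$ after the piece is revealed. So the two sides have equal means and are equal almost surely. □

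Parts (b) and (c) together give

$$0\le\gamma r_\sigma(z)-\big[F(\sigma+z)-F(\sigma+\mathsf E)\big]\le\gamma(u_\sigma-u_{\sigma+\mathsf E}). \tag{5}$$

**The starting configuration.** Fix a small rational $\rho$ and put $\delta=\rho^2$. Split $[\rho,1]$ into $K$ blocks of equal length $\varepsilon\le\rho^5$. Let $\sigma_0$ apply the matching on every block. We claim that

$$\lim\tfrac1NH(Y\mid A^1,A^2)\le EF(\sigma_0), \tag{6}$$

where the left side refers to the original problem.

Complete the matchings at random to a label-preserving bijection $\pi$. By symmetry of the marks in view 2, $\pi$ is uniform among such bijections given $X$, the views and the marks in view 1. Disclosing $\pi$ and those marks thus reproduces the original problem. Together with a list of $o(N)$ unmatched examples and their blocks, they determine $D_{\sigma_0}$ up to independent noise. This proves Eqn. 6.

**Replacing the matching by hints.** Fix a realization of the limit. Constants in $O(\cdot)$ depend only on $|\mathcal Y|$.

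As $[0,x]$ is revealed in $\sigma_0$, the value of $u$ decreases within $[0,2\Lambda]$. So there is a rational window $[x_*-2\delta,x_*+2\delta]\subset[0,\rho)$ across which it drops by $O(\rho)$. We use three settings of $[0,\rho]$:

- $w_*$ reveals $[0,x_*]$;
- $w^+(x,z)$ reveals $[0,x]$, where $x\in[x_*,x_*+\delta]$, and applies $z$ on $[x_*+\delta,x_*+2\delta]$;
- $w^-(x,z)$ reveals $[0,x]$, where $x\in[x_*-2\delta,x_*-\delta]$, and applies $z$ on $[x_*-\delta,x_*]$.

Here $z$ is a pair of channels, or $\varnothing$ for no operation. Every $w^+$ discloses at least as much as $w_*$, and every $w^-$ at most as much. Let $f^\pm(\sigma,z)$ be the average of $F(\sigma,w^\pm(x,z))$ over $x$.

Given $\sigma_{k-1}$, free block $k$ to obtain $\sigma_k^\circ$. Let $(\alpha_k,\beta_k)$ be the channels of $(\sigma_k^\circ,w_*)$. Choose $a_k,b_k\in\mathcal C_0$ within distance $\varepsilon$ of them. Obtain $\sigma_k$ by giving block $k$ the hints $b_k$ in view 1 and $a_k$ in view 2.

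For a setting $w$, let $(\alpha,\beta)$ be the channels of $(\sigma_k^\circ,w)$ and put

$$C_k(w)=\langle\alpha-\alpha_k,\beta-\beta_k\rangle.$$

Apply Eqn. 5 to both operations on block $k$, subtract, and average over $x$. This gives

$$f^\pm(\sigma_k,z)-f^\pm(\sigma_{k-1},z)=\varepsilon h(\alpha_k*\beta_k)-\varepsilon\operatorname{avg}_xC_k(w^\pm(x,z))+O(\varepsilon^2/\delta). \tag{7}$$

To justify the error term, use Lemma A.4(c). It bounds the integral of $u_\sigma-u_{\sigma+\mathsf E}$ over $x$ by the entropy removed on revealing block $k$, which is at most $2\Lambda\varepsilon$.

**The channels stay nearly constant.** Put $P^\pm(\sigma;z,z')=[f^\pm(\sigma,z)-f^\pm(\sigma,z')]/\delta$. By Lemmas A.1(a) and A.4(a), $C_k$ is nonnegative and grows as $w$ moves monotonically away from $w_*$ in either direction. Sum Eqn. 7 and use $\varepsilon/\delta^2\le\rho$. Whenever $z'$ discloses at least as much as $z$, we obtain

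$$P^+(\sigma;z,z')\ge P^+(\sigma_0;z,z')-O(\rho),\qquad P^-(\sigma;z,z')\le P^-(\sigma_0;z,z')+O(\rho)$$

for $\sigma=\sigma_k$. The same holds for $\sigma=\sigma_k^\circ$, since freeing one block changes $F$ by $O(\varepsilon)$.

Evaluate $u$ and $r$ at $(\sigma,w_*)$. Lemma A.4 and monotonicity give

$$u-r(z)\ge P^+(\sigma;\varnothing,z),\qquad r(z)\ge P^+(\sigma;z,\mathsf E),\qquad u\le P^-(\sigma;\varnothing,\mathsf E).$$

At $\sigma_0$, the first two right sides sum to $P^+(\sigma_0;\varnothing,\mathsf E)$. By the choice of $x_*$, this is within $O(\rho)$ of the third. All these inequalities are therefore tight up to $O(\rho)$. In particular,

$$r(z)=P^+(\sigma_0;z,\mathsf E)+O(\rho),$$

and the main term does not depend on $k$.

Take $z=(c,e)$ and $z=(e,c)$. It follows that every $(\alpha_k,\beta_k)$ is within $O(\rho)$ of the channels of $(\sigma_K,w_*)$. Lemma A.1(a) also gives

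$$\operatorname{avg}_xC_k(w^+(x,\varnothing))\le u-P^+(\sigma_k^\circ;\varnothing,\mathsf E)=O(\rho).$$

**The final configuration.** In $(\sigma_K,w_*)$, view 1 has hints through the open channel

$$\bar b=\varepsilon\sum_kb_k+x_*e+(\rho-x_*)o,$$

and view 2 has hints through the analogous $\bar a$. No matching remains, so the two sides are independent given the class counts. Condition 2 gives $F(\sigma_K,w_*)=\Phi_1(\bar b)+\Phi_2(\bar a)$. By Lemma A.3(c), the channels of this configuration are $T_1(\bar b)$ and $T_2(\bar a)$. Hence

$$\operatorname{dist}(\bar a,T_1(\bar b))+\operatorname{dist}(\bar b,T_2(\bar a))=O(\rho).$$

Changing the setting of $[0,\rho]$ changes $F$ by $O(\rho)$. Summing Eqn. 7 for $f^+$ with $z=\varnothing$ therefore gives

$$F(\sigma_0)=U(\bar a,\bar b)+O(\rho).$$

As $\rho\to0$, every limit point of such pairs is critical. The critical set is thus nonempty, and it is closed by its definition. By compactness and Eqn. 6,

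$$\lim\tfrac1NH(Y\mid A^1,A^2)\le U^\star. \tag{8}$$

### A.4. The Lower Bound

Return to the original problem. Fix a critical pair $(a_0,b_0)$ and a small $\eta$ that is a power of $1/2$.

**A continuous recursion.** For each view define

$$S(b)=\Big(\frac1\eta\int_0^\eta T^-(b^{+t})\,dt\Big)^{+\eta}.$$

**Lemma A.5.** *$S_1,S_2$ are monotone and continuous. The sequences $a_{r+1}=S_1(b_r)$ and $b_{r+1}=S_2(a_{r+1})$ increase to a fixed point $(a_\infty,b_\infty)$, with*

$$b_0^{+\eta}\preceq b_\infty,\qquad U(a_\infty,b_\infty)\ge U(a_0,b_0)-O(\eta).$$

*Proof.* Monotonicity is inherited from $T$. For continuity, let $c_n\to c$ and $0<t'<t<t''<1$. By Lemma A.1(d), eventually $T^-(c_n^{+t})\preceq T^-(c^{+t''})$.

For the other side, put $v_n=(c_n^{+t})^{-\zeta}$, with limit $v$. For small $\zeta$, two applications of Eqn. 4 give

$$h(T^-(c_n^{+t}))\le h(T(v_n))\le\frac{\Phi(v_n-\zeta(e-o))-\Phi(v_n)}\zeta\le h\big(T(v-\zeta(e-o))\big)+o(1).$$

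Moreover $v-\zeta(e-o)\succeq(c^{+t'})^{-2\zeta}$. Letting $\zeta\to0$ gives $\limsup h(T^-(c_n^{+t}))\le h(T^-(c^{+t'}))$. So $T^-(c_n^{+t})\to T^-(c^{+t})$ at each continuity point of the monotone function $t\mapsto h(T^-(c^{+t}))$. Dominated convergence proves continuity of $S$.

Since $a_0\in\partial\Phi_1(b_0)$, we can write $a_0=\lim T_1(c_n^{-\zeta_n})$ with $c_n\to b_0$ and $\zeta_n\downarrow0$. Lemma A.1(d) gives $a_0\preceq T_1^-(b_0^{+t})$ for all $t>0$. Thus $S_1(b_0)\succeq a_0^{+\eta}$, and likewise $S_2(a_0)\succeq b_0^{+\eta}$. The sequences therefore increase, and their limit is a fixed point.

Finally, put

$$\Psi(b)=\frac{1-\eta}\eta\int_0^\eta\frac{\Phi(b^{+t})}{1-t}\,dt=\Phi(b)+O(\eta).$$

For $b\preceq b'$, Eqn. 4 gives $\Psi(b)-\Psi(b')\le h(S(b)*b)-h(S(b)*b')$. By Lemma A.1(a), this remains true if $S(b)$ is replaced by any channel below it. Hence $\Psi_1(b)+\Psi_2(a)-h(a*b)$ does not decrease at any half-step of the recursion. □

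Splitting each posterior among the vertices of a fine triangulation gives finite channels above $b_0$ that converge to it. By Lemma A.1(d), we can fix a finite $\hat b$ with $b_0\preceq\hat b\preceq b_\infty$.

**Messages.** Give each example the following independent *auxiliary* variables:

- for each view $j$, a sequence $\phi^j$ of fair bits and uniform variables $t^j\in[0,1]$ and $s^j\in[0,\eta]$, coded by their binary digits;
- a sequence $\omega$ of spare fair bits;
- one hint through $\hat b$.

A *message* of view 1 is an array with an input $\xi$ and a depth $k$. The input is a coordinatewise function of $Y$, finitely many auxiliary arrays other than $\phi^1$, and finitely many earlier messages of view 2. The first $k$ bits of $\phi^1$ divide the examples into folds. On each fold $I$, the message is computed from

$$D_I=(A^1,\ \text{the folds},\ \xi\text{ outside }I),$$

by a rule that treats the examples symmetrically. Messages of view 2 are defined in the same way.

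Take any countable family of messages that contains, for every possible input and depth, the predictions of Lemma A.3 on each fold. Let $M^1,M^2$ denote finite collections of messages of the two views, and $\Omega$ a finite collection of auxiliary arrays.

**Lemma A.6.**

*(a) $(\Omega,M^2)$ is generic for $A^1$, and $(\Omega,M^1)$ is generic for $A^2$.*

*(b) In the limit type, $(\phi^1,M^1)$, $(\phi^2,M^2)$ and the remaining auxiliary variables are independent given $y$.*

*(c) The bits $\phi^j$, together with all messages of view $j$ whose inputs are functions of $\xi$, have channel $T_j^-([\xi])$.*

*Proof.* We add messages one at a time, taking $\Omega$ to contain all auxiliary arrays used. Part (a) holds when there are no messages. Suppose it holds, and append a message to $M^1$.

Let $I$ be a fold at any depth $k$ at least as large as those in $M^1$. Put $Z=(\Omega,M^2)$, and let $Z^\circ$ be $Z$ erased on $I$. The restriction $M^1_I$ is computed from $(Y,A^1,Z^\circ)$. So

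$$\hat H(Z\mid Y)\approx\ell(Z\mid Y,A^1)\lesssim\hat H(Z^\circ\mid Y)+\hat H(Z\mid Y,Z^\circ,M^1_I).$$

In the limit type, $M^1$ is therefore independent of $(\Omega,M^2)$ given $y$ and the first $k$ bits of $\phi^1$.

Now apply (R3) with $C=(Y,\Omega)$ and $M=(M^1,M^2)$. Each view's messages are computed from that view, $C$ and the other view's messages. All arrays are jointly exchangeable, so (R2) gives

$$\hat H(M^1,M^2\mid C)\lesssim\hat H(M^2\mid C)+\ell(M^1\mid C,A^2).$$

By the independence just shown, $\ell(M^1\mid C,A^2)\gtrsim\hat H(M^1\mid C)$. This completes the induction for (a). The same independence statement for both views gives (b).

For (c), fix a depth $k$ and put $\zeta=2^{-k}$. By (a) and (b), the array in $D_I$ is generic with channel $[\xi]^{-\zeta}$. Lemmas A.2 and A.3(c) show that the predictions on each fold have channel $T_1([\xi]^{-\zeta})$. Any message of depth at most $k$ whose input is a function of $\xi$ is, on $I$, computed from $D_I$. By Lemma A.3(a), it adds nothing. Let $k\to\infty$. □

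**The recursion on the limit type.** Fix a realization of the limit type. A *variable of side $j$* is a function of $y$ and finitely many messages of view $j$ and digits of $\phi^j,t^j,s^j$. Side 2 may also use the hint and the spare bits. The two sides are independent given $y$. An *algebra* is a set of variables of one side that is closed under taking functions of finitely many members. We write $\vee$ for the generated algebra.

For an algebra $\mathcal G$ of side 2, let $\Gamma_1\mathcal G$ be generated by:

- the digits of $\phi^1$ and $s^1$;
- the label, erased unless $t^1\le\eta$;
- for each dyadic $t<\eta$, the level-$t$ messages of view 1, erased unless $s^1>t$.

A message has *level $t$* if its input is a function of members of $\mathcal G$, digits of $t^1$, and the label erased unless $t^1\le t$.

Define $\Gamma_2$ likewise, and put $\Gamma=\Gamma_2\Gamma_1$ and $S=S_2S_1$. These maps of algebras preserve inclusion, and

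$$[\Gamma_j\mathcal G]=S_j([\mathcal G]). \tag{9}$$

For finitely generated $\mathcal G$, this follows from Lemma A.6 by conditioning on $s^j$. The general case follows by martingale convergence and continuity of $S_j$.

Call an algebra *clean* if it is, jointly with $y$, independent of $\omega$. Adjoining the spare bits to a clean $\mathcal G$ gives an algebra $\mathcal G^\omega$ with the same posterior. Every image of $\Gamma$ is clean. So is the algebra $\mathcal G_0$ generated by the hint.

**Lemma A.7 (The hints are forgotten).** *The posteriors $m(\Gamma^r\mathcal G_0)$ converge in $L^1$ to a posterior $m^\star$ with law $b_\infty$.*

*Proof.* Let $\mathcal G,\mathcal G'$ be clean, with channels between $b_0$ and $b_\infty$. By simulating $b_0$ and approximating, choose $\xi\in\mathcal G^\omega$ and $\xi'\in\mathcal G'^\omega$ with channels arbitrarily close to $b_0$. Use further spare bits to draw $v$ uniformly from $\{1,\dots,1/\eta\}$. Let $\xi_i$ equal $(v,\xi')$ if $v\le i$, and $(v,\xi)$ otherwise. Identifying variables with the algebras they generate, we have a chain

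$$\mathcal G\subset\mathcal G^\omega\supset\xi_0\subset\xi_0\vee\xi_1\supset\xi_1\subset\cdots\supset\xi_{1/\eta}\subset\mathcal G'^\omega\supset\mathcal G'.$$

Consecutive $\xi_i$ differ for only one value of $v$. So, as the approximation improves, every limit point of $[\xi_{i-1}\vee\xi_i]$ lies between $b_0$ and $b_0^{+\eta}\preceq b_\infty$.

Apply $\Gamma^r$ to the chain. By Eqn. 9 and continuity, every resulting entropy is arbitrarily close to the interval $[h(b_\infty),h(b_r)]$. Lemma A.1(c), applied to each inclusion, gives

$$E\|m(\Gamma^r\mathcal G)-m(\Gamma^r\mathcal G')\|_1\le(2/\eta+4)\sqrt{2(h(b_r)-h(b_\infty))}.$$

Taking $\mathcal G=\mathcal G_0$ and $\mathcal G'=\Gamma^k\mathcal G_0$ shows that the sequence is Cauchy. Its laws $S^r(\hat b)$ lie between $b_r$ and $b_\infty$, so they tend to $b_\infty$. □

**A finite self-consistent exchange.** We now turn $m^\star$ into finitely many messages that reproduce one another.

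**Lemma A.8.** *There are variables $\xi^1$ of side 1 and $\xi^2=(\kappa,\xi')$ of side 2 with $\xi^1\in\Gamma_1\xi^2$ and $\xi'\in\Gamma_2\xi^1$, such that*

$$\operatorname{dist}([\xi^1],a_\infty),\qquad\operatorname{dist}([\xi^2],b_\infty),\qquad H(\kappa\mid\xi',\omega)$$

*are all arbitrarily small.*

*Proof.* Use $m^\star$ and $\omega$ to simulate a finite-valued $\kappa^\star$ with channel $\hat b$. Choose variables $\kappa_n$ of side 2, on the same alphabet, that converge to it in probability. Call a sequence of algebras $\mathcal H_n$ *good* if $m(\mathcal H_n)\to m^\star$ in $L^1$. We need two facts.

(i) *If $\mathcal H_n$ is good, so is $\Gamma\mathcal H_n$.* Quantize $m(\mathcal H_n)$ and $m(\Gamma^n\mathcal G_0)$ by a common, slowly refined partition whose boundaries are null for $m^\star$. After approximation, this gives $v_n\in\mathcal H_n$ and $v_n'\in\Gamma^n\mathcal G_0$ such that $[v_n]$, $[v_n']$ and $[v_n\vee v_n']$ all tend to $b_\infty$. Apply $\Gamma$ to

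$$\mathcal H_n\supset v_n\subset v_n\vee v_n'\supset v_n'\subset\Gamma^n\mathcal G_0.$$

All five channels tend to $S(b_\infty)=b_\infty$, and Lemma A.1(c) proves the claim.

(ii) *If $\mathcal H_n$ is good and clean, then $H(\kappa_n\mid\mathcal H_n^\omega)\to0$, and $\kappa_n\vee\mathcal H_n^\omega$ is good.* Indeed, $\kappa^\star$ is a measurable function of $(m^\star,\omega)$. It is therefore approximated in probability by functions of $(m(\mathcal H_n),\omega)$. Use Fano's inequality and then Lemma A.1(c).

Now define

$$\mathcal V_n^0=\kappa_n,\qquad \mathcal V_n^{r+1}=\kappa_n\vee\Gamma\mathcal V_n^r,$$

$$\mathcal W_n^0=\kappa_n\vee(\Gamma^n\mathcal G_0)^\omega,\qquad \mathcal W_n^{r+1}=\kappa_n\vee(\Gamma\mathcal W_n^r)^\omega.$$

The algebras $\mathcal V_n^r$ increase with $r$. By (i) and (ii), $\mathcal W_n^r$ is good for each fixed $r$. Moreover,

$$\Gamma^{r+1}\kappa_n\subset\Gamma\mathcal V_n^r\subset\mathcal V_n^{r+1}\subset\mathcal W_n^{r+1}.$$

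As $n\to\infty$, the leftmost channel tends to $S^{r+1}(\hat b)$, which in turn tends to $b_\infty$ as $r\to\infty$. We can therefore choose $n=n(r)\to\infty$ so that $\mathcal V_n^r$, $\Gamma\mathcal V_n^r$ and $\mathcal V_n^{r+1}$ are good as $r\to\infty$. Then $[\Gamma_1\mathcal V_n^r]\to a_\infty$. By (ii), $H(\kappa_n\mid\Gamma\mathcal V_n^r,\omega)\to0$.

Fix a large $r$ and put $\kappa=\kappa_n$. Choose finite tuples $\xi^1$ from $\Gamma_1\mathcal V_n^r$ and $\xi'$ from $\Gamma\mathcal V_n^r$ that nearly attain these channels and this entropy.

Each member of $\Gamma\mathcal V_n^i$ arises from finitely many members of $\Gamma_1\mathcal V_n^i$. Each of those arises from $\kappa$ and finitely many members of $\Gamma\mathcal V_n^{i-1}$, or from $\kappa$ alone if $i=0$. Add all these ancestors to the tuples. The process terminates and gives the required inclusions. □

**Completing the proof.** Take $\xi^1,\xi^2$ from Lemma A.8. They depend on the realization, but there are only countably many choices. The following inequalities hold almost surely for all choices with the stated inclusions.

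Let $A$ consist of $A^1$, sufficiently many digits of $\phi^1,t^1,s^1$, and the labels of examples with $t^1\le\eta$. Define $B$ likewise for view 2, adding sufficiently many spare bits. Then $A$ and $B$ are independent given $Y$. Also, $\xi^1$ is computed from $(A,\xi^2)$, and $\xi'$ is computed from $(B,\xi^1)$.

Put $M=(\xi^1,\xi^2)$. By the chain rule and Lemmas A.2 and A.6, in the limit,

$$\begin{aligned}
\ell(Y\mid A)-\ell(M\mid A)&=\ell(Y\mid A,\xi^2)-\ell(\xi^2\mid Y,A)\\
&\ge\Phi_1([\xi^2]^{+\eta})-H(\xi^2\mid y).
\end{aligned}$$

For $B$ we must also pay for $\kappa$. By Lemma A.8 and (R2), we can arrange that this costs at most $\eta$. Hence

$$\ell(Y\mid B)-\ell(M\mid B)\ge\Phi_2([\xi^1]^{+\eta})-H(\xi^1\mid y)-\eta.$$

By exchangeability and the conditional independence of the two sides,

$$\ell(Y)-\ell(M)=h([\xi^1]*[\xi^2])-H(\xi^1\mid y)-H(\xi^2\mid y).$$

Substitute these into (R4). The message entropies cancel, leaving

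$$\ell(Y\mid A^1,A^2)\ge\ell(Y\mid A,B)\ge U([\xi^1],[\xi^2])-O(\eta).$$

By Lemmas A.8 and A.5, the right side can be made at least $U(a_0,b_0)-O(\eta)$. Choose $(a_0,b_0)$ to be a maximizer and let $\eta\to0$.

The limit of $\ell(Y\mid A^1,A^2)$ is thus at least $U^\star$ almost surely. By Eqn. 8 its mean is at most $U^\star$, so it equals $U^\star$ almost surely. □
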